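# Learning with tensors without strict complementarity: odd cycles, simplicial faces and the rate of inexact splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** Matrix problems regularized by the nuclear norm can be severely degenerate: the objective may grow like an arbitrarily high power of the distance to its minimizers. We ask whether the composite spectral penalties used for tensors inherit this defect. For the sum of the nuclear norms of the mode unfoldings, at any order of at least three, they do not. Every proper face of the unit ball is a simplex, and the objective grows quadratically for every measurement operator and all data. For a general family of unfoldings, quadratic growth holds in all formats if and only if each component of an associated graph contains an odd cycle. Under this condition the best of $K$ estimates of the Inexact Splitting Method is within $O(K^{-1/2})$ of the solution set, and the exponent is optimal already for third order tensors. Otherwise no positive exponent holds in all formats. We also treat transductive and inductive multi-task learning.

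**Keywords** Spectral regularization · Tensor completion · Quadratic growth · Strict complementarity · Douglas-Rachford splitting · Transductive and inductive learning

## 1 Introduction

Signoretto et al. (2014) learn from higher order data by minimizing a loss plus the composite spectral penalty
$$g(\mathcal X)=\sum_{n=1}^N\lambda_n\|\mathcal X_{\langle n\rangle}\|_*,\qquad \lambda_n>0. \tag{1}$$
Their Inexact Splitting Method (ISM) keeps one copy of the unknown for each term. They prove that it converges but give no rate, and they explain the extra cost of tensors over matrices by the number of terms handled in each iteration. This leaves a basic question: *is the tensor problem more degenerate than the matrix problem?*

One would expect so. A face of the nuclear norm ball is a slice of a semidefinite cone, and the measurements can meet it tangentially. A face for (1) is an intersection of $N$ such sets, which could also be tangent to one another. We show that the opposite happens. For $N\ge3$, both kinds of tangency are impossible.

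### 1.1 Related literature

The penalty (1) is due to Liu et al. (2009), and Gandy et al. (2011) applied splitting methods to it. Error bounds that hold for all data are known for polyhedral penalties and the group lasso; see Zhou and So (2017). For the nuclear norm, Zhou and So prove an error bound under a strict complementarity condition and show that it can fail otherwise. We follow their reduction of the question to the regularity of an intersection of convex sets.

Further sufficient conditions appear in Cui et al. (2017) and Drusvyatskiy and Lewis (2018). Fadili et al. (2023) characterize strong minima of a given matrix instance. Garber and Kaplan (2023) obtain quadratic growth for a different tensor norm, again under strict complementarity. All these results on nuclear norms impose a condition on the instance, and we know of no unconditional result for (1).

The closest structural result is that of Chrétien and Wei (2015). They show that two tensors attaining equality in von Neumann's trace inequality in every mode are block diagonal with proportional blocks. That hypothesis supplies common singular vectors, which two points of a nuclear norm face need not have.

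### 1.2 Contributions

Our main contribution is to determine exactly which families of unfoldings give polyhedral faces and quadratic growth on all instances (Theorems 1 and 2). The penalty (1) qualifies for every $N\ge3$. The tensor train penalty never qualifies, and the balanced tensor ring penalty qualifies exactly at odd orders.

A second contribution is the worst-case convergence exponent of ISM (Theorems 3 and 4). Finally, we extend the positive results to the penalty that couples features with labels (Theorem 5), and show that the inductive estimator is unique.

### 1.3 Outline

Section 2 collects the tools and Sect. 3 states the problem. Section 4 classifies the penalties and Sect. 5 treats ISM. Sections 6 and 7 cover transduction and induction, and Sect. 8 concludes. The longer proofs are in the appendices.

## 2 Notation and preliminaries

Tensors are calligraphic capitals and matrices are bold capitals. We write $\|\cdot\|$ for the Frobenius norm and $\mathbb N_N=\{1,\dots,N\}$. The letters $c,C$ denote positive constants that may depend on the instance and change from line to line.

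### 2.1 Basic facts about unfoldings

A *side* is a non-empty proper subset $\alpha\subset\mathbb N_N$. For $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$, the unfolding $\mathcal X_{\langle\alpha\rangle}$ has rows indexed by the modes in $\alpha$ and columns indexed by those in $\alpha^c$.

Fix $\mathcal X$, and let $\mathbf P,\mathbf Q$ be the orthogonal projectors onto the column and row spaces of $\mathcal X_{\langle\alpha\rangle}$. They define orthogonal projectors on tensors by
$$(P_\alpha\mathcal H)_{\langle\alpha\rangle}=\mathbf P\mathcal H_{\langle\alpha\rangle},\qquad (P_{\alpha^c}\mathcal H)_{\langle\alpha\rangle}=\mathcal H_{\langle\alpha\rangle}\mathbf Q .$$
If $\beta\subseteq\alpha$, each column of $\mathcal X_{\langle\alpha\rangle}$ is a stack of columns of $\mathcal X_{\langle\beta\rangle}$. Therefore
$$\beta\subseteq\alpha\quad\Longrightarrow\quad\operatorname{range}P_\alpha\subseteq\operatorname{range}P_\beta. \tag{2}$$

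### 2.2 Faces of the nuclear norm

Let $\mathbf G$ have spectral norm at most one. Its SVD gives $\mathbf G=\mathbf U\mathbf V^\top+\mathbf G'$, where $\mathbf U,\mathbf V$ collect the singular vectors with singular value one and $\mathbf G'$ has spectral norm $1-\delta<1$. Set
$$\mathscr F_{\mathbf G}=\{\mathbf U\mathbf S\mathbf V^\top:\mathbf S\succeq0\}.$$
The following is a form of a result of Zhou and So (2017).

**Lemma 1** *The gap $\|\mathbf Z\|_*-\langle\mathbf G,\mathbf Z\rangle$ vanishes on $\mathscr F_{\mathbf G}$, and for all $\mathbf Z$,*
$$\operatorname{dist}(\mathbf Z,\mathscr F_{\mathbf G})^2\le\frac2\delta\,\|\mathbf Z\|_*\big(\|\mathbf Z\|_*-\langle\mathbf G,\mathbf Z\rangle\big). \tag{3}$$

*Proof* On $\mathscr F_{\mathbf G}$ both terms of the gap equal $\operatorname{tr}\mathbf S$. For unit vectors with orthogonal decompositions $u=\mathbf Up+u'$ and $v=\mathbf Vq+v'$,
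$$1-u^\top\mathbf Gv\ \ge\ \tfrac12\|p-q\|^2+\tfrac\delta2\big(\|u'\|^2+\|v'\|^2\big)\ \ge\ \tfrac\delta2\|uv^\top-\mathbf Upp^\top\mathbf V^\top\|^2 .$$
Apply this to each term in an SVD of $\mathbf Z$, then use the triangle and Cauchy-Schwarz inequalities. □

A direction $d$ is *feasible* for a convex set $\mathscr C$ at $x\in\mathscr C$ if $x+\epsilon d\in\mathscr C$ for small $\epsilon>0$. These directions form a cone $R_{\mathscr C}(x)$. Directions in its closure $T_{\mathscr C}(x)$ are called *tangent*.

**Lemma 2** *Let $\mathbf Z'$ be tangent to $\mathscr F_{\mathbf G}$ at $\mathbf Z$, and let $\mathbf P,\mathbf Q$ project onto the column and row spaces of $\mathbf Z$. One can choose $\mathbf U=[\mathbf U_0,\mathbf U_1]$ and $\mathbf V=[\mathbf V_0,\mathbf V_1]$ so that $\mathbf U_0,\mathbf V_0$ span these spaces and*
$$\mathbf Z'=\mathbf U\begin{bmatrix}\mathbf A&\mathbf B\\ \mathbf B^\top&\mathbf C\end{bmatrix}\mathbf V^\top,\qquad \mathbf A=\mathbf A^\top,\quad\mathbf C\succeq0. \tag{4}$$
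*In particular $\|\mathbf P\mathbf Z'\|=\|\mathbf Z'\mathbf Q\|$. The direction is feasible if $\mathbf B^\top=\mathbf C\mathbf J$ for some $\mathbf J$. This includes the case $\mathbf P\mathbf Z'=\mathbf Z'\mathbf Q$, which means $\mathbf B=0$.*

*Proof* Rotate $\mathbf U$ and $\mathbf V$ by the same orthogonal matrix so that $\mathbf Z$ corresponds to $\mathbf S=\operatorname{diag}(\boldsymbol\Sigma,0)$ with $\boldsymbol\Sigma\succ0$. Feasible directions have the form (4), and so do their limits. Both squared norms equal $\|\mathbf A\|^2+\|\mathbf B\|^2$. If $\mathbf B^\top=\mathbf C\mathbf J$, then $\mathbf Z+\epsilon\mathbf Z'$ corresponds to
$$\operatorname{diag}\big(\boldsymbol\Sigma+\epsilon(\mathbf A-\mathbf J^\top\mathbf C\mathbf J),0\big)+\epsilon[\mathbf J,\mathbf I]^\top\mathbf C[\mathbf J,\mathbf I],$$
which is positive semidefinite for small $\epsilon>0$. □

### 2.3 Intersections of convex sets

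**Lemma 3** *Let $\mathscr C_0,\dots,\mathscr C_J$ be closed convex sets with non-empty compact intersection $\mathscr S$. Suppose that at every point of $\mathscr S$, each direction tangent to all the $\mathscr C_j$ is feasible for all of them. Then $\mathscr S$ is a polytope and, for all $x$,*
$$\operatorname{dist}(x,\mathscr S)\le C\sum_{j=0}^J\operatorname{dist}(x,\mathscr C_j). \tag{5}$$

*Proof* See Appendix A. □

## 3 General problem setting

### 3.1 Main optimization problem

We study
$$\underset{x}{\text{minimize}}\quad h(x)=f(x)+g(x),\qquad g(x)=\sum_{j=1}^J\lambda_j\|M_jx\|_*, \tag{6}$$
where $\lambda_j>0$ and $M_j$ arranges distinct coordinates of $x$ into a matrix. The cost involves an arbitrary linear operator $\Phi$ and takes one of two forms:

- $f(x)=l(\Phi x)$, where $l$ is $C^2$ with a bounded, everywhere positive definite Hessian;
- $f$ is the indicator function of $\{x:\Phi x=z\}$.

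We assume throughout that the solution set $\mathscr S$ is non-empty and bounded. This covers hard completion. It also covers the soft completion and inductive problems of Signoretto et al. (2014), with quadratic and logistic losses, whenever both labels are observed for each task.

Except in Sect. 6, the unknown $x=(\mathcal X,b)$ consists of a tensor and an optional unpenalized bias, and
$$g(\mathcal X)=\sum_{\alpha\in\mathscr A}\lambda_\alpha\|\mathcal X_{\langle\alpha\rangle}\|_* \tag{7}$$
for a non-empty family $\mathscr A$ of sides.

**Definition 1** (Odd family) The *disjointness graph* of $\mathscr A$ has as vertices the sides $\alpha$ and $\alpha^c$, $\alpha\in\mathscr A$. Two vertices are adjacent when they are disjoint. The family is *odd* if every connected component contains a cycle of odd length.

### 3.2 Some illustrative examples

*Mode unfoldings.* For (1) with $N\ge3$, the sides $\{1\},\{2\},\{3\}$ form a triangle and the graph is connected. It remains so if further unfoldings are added.

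*One or two unfoldings.* The graph is a union of paths, so the family is not odd. This includes the matrix case.

*Tensor train penalty* (Bengua et al. 2017). The sides are the initial and final segments of $\mathbb N_N$. These two classes form a bipartition, so the family is not odd.

*Balanced tensor ring penalty* (Yu et al. 2019). Here $\mathscr A$ consists of the cyclic intervals of length $\lfloor N/2\rfloor$. For even $N$ the graph is a matching. For odd $N$ these intervals form an $N$-cycle, to which their complements are attached.

### 3.3 Regular instances

Fix $\hat x\in\mathscr S$. By optimality there are $\mathbf G_j\in\partial\|\cdot\|_*(M_j\hat x)$ such that $v=\sum_j\lambda_jM_j^*\mathbf G_j$ satisfies $-v\in\partial f(\hat x)$. Then $h(x)-h(\hat x)=\sum_{j=0}^J\gamma_j(x)$, with non-negative terms
$$\gamma_0(x)=f(x)-f(\hat x)+\langle v,x-\hat x\rangle,\qquad\gamma_j(x)=\lambda_j\big(\|M_jx\|_*-\langle\mathbf G_j,M_jx\rangle\big).$$
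Their zero sets are
$$\mathscr C_0=\{x:\Phi x=\Phi\hat x\},\qquad\mathscr C_j=\{x:M_jx\in\mathscr F_{\mathbf G_j}\}, \tag{8}$$
and $\mathscr S=\bigcap_j\mathscr C_j$. On bounded sets, $\gamma_j\ge c\operatorname{dist}(\cdot,\mathscr C_j)^2$. For $j\ge1$ this is (3). For $j=0$ it follows from the strong convexity of $l$ on bounded sets, and is immediate for an indicator.

**Definition 2** (Regular instance) An instance of (6) is *regular* if $\mathscr S$ is a polytope and the sets (8) satisfy (5) for some choice of the $\mathbf G_j$.

A regular instance therefore has *quadratic growth*: for each bounded set there is $\mu>0$ such that, on that set,
$$h(x)-\min h\ge\mu\operatorname{dist}(x,\mathscr S)^2. \tag{9}$$

*Remark 1* Two standard consequences explain the interest of (9). First, adding an $\epsilon$-Lipschitz function to $h$ moves the minimizers in that set at most $\epsilon/\mu$ away from $\mathscr S$. Second, if $\nabla f$ is $L$-Lipschitz, the step $x^+=\operatorname{prox}_{g/L}(x-\nabla f(x)/L)$ satisfies
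$$h(x^+)-\min h\le\tfrac L2\big(\operatorname{dist}(x,\mathscr S)^2-\operatorname{dist}(x^+,\mathscr S)^2\big).$$
By (9), each step divides the squared distance by at least $1+2\mu/L$. The proximal gradient method thus converges linearly.

## 4 Composite spectral penalties and quadratic growth

### 4.1 Odd families

**Theorem 1** *Let $\mathscr A$ be odd, and let the format and the positive weights be arbitrary.*

1. *Every instance of (6) with penalty (7) is regular. In particular, it satisfies (9).*
2. *Every proper face of the unit ball of $g$ is a polytope.*
3. *If the disjointness graph is also connected, every proper face is a simplex. For each $\alpha\in\mathscr A$, the $\alpha$-unfoldings of its vertices have mutually orthogonal column spaces and mutually orthogonal row spaces.*

The mechanism is that the equalities of norms in Lemma 2 become equalities of tensors when two sides are disjoint.

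**Lemma 4** *Let $\alpha,\beta$ be disjoint sides with $\|P_\alpha\mathcal H\|=\|P_{\alpha^c}\mathcal H\|$ and $\|P_\beta\mathcal H\|=\|P_{\beta^c}\mathcal H\|$. Then $P_\beta\mathcal H=P_{\alpha^c}\mathcal H$.*

*Proof* Since $\beta\subseteq\alpha^c$ and $\alpha\subseteq\beta^c$, (2) gives
$$\|P_\alpha\mathcal H\|=\|P_{\alpha^c}\mathcal H\|\le\|P_\beta\mathcal H\|=\|P_{\beta^c}\mathcal H\|\le\|P_\alpha\mathcal H\|.$$
Equality holds throughout. Projections of one vector onto nested subspaces coincide when their norms do. □

*Proof of Theorem 1* (1) Let $(\mathcal X,b)\in\mathscr S$, and let $\mathcal H$ be the tensor part of a direction tangent to all the sets (8). By Lemma 2, $\|P_\alpha\mathcal H\|=\|P_{\alpha^c}\mathcal H\|$ at every vertex of the graph. By Lemma 4, all neighbors $\beta$ of a given vertex yield the same tensor $P_\beta\mathcal H$. Hence the two ends of any walk of even length yield the same tensor.

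In a connected graph with an odd cycle, any two vertices are joined by an even walk. So $P_\alpha\mathcal H$ is constant on each component. As $\alpha$ and $\alpha^c$ are adjacent, $P_\alpha\mathcal H=P_{\alpha^c}\mathcal H$. By Lemma 2 the direction is feasible for $\mathscr C_1,\dots,\mathscr C_J$. It is feasible for $\mathscr C_0$ because that set is affine. Lemma 3 now applies.

(2) The face exposed by a tensor $\mathcal G$ of dual norm one is the solution set of $\min\{g(\mathcal X):\langle\mathcal G,\mathcal X\rangle=1\}$. It is a polytope by (1). Every proper face is a face of such an exposed face.

(3) The exposed face above generates the cone $\mathscr K=\bigcap_{j\ge1}\mathscr C_j$. Let $\mathcal X\ne\mathcal X'$ be vertices, and form the projectors from $\mathcal X$. The argument in (1), applied to $\mathcal X'-\mathcal X$, shows that $\mathcal X_0'=P_\alpha\mathcal X'$ is the same at all vertices of the graph.

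In the bases of Lemma 2, the semidefinite matrix representing $\mathcal X'_{\langle\alpha\rangle}$ is therefore block diagonal. Its two blocks represent $\mathcal X_0'$ and $\mathcal X'-\mathcal X_0'$, so both tensors belong to $\mathscr K$. They are orthogonal and $\mathcal X'$ spans an extreme ray, so one of them is zero.

If $\mathcal X'=\mathcal X_0'$, then $\mathcal X-\epsilon\mathcal X'\in\mathscr K$ for small $\epsilon>0$, contradicting the extremality of $\mathcal X$. Thus $P_\alpha\mathcal X'=0$ at every vertex of the graph. This is the claimed orthogonality, and it makes the vertices of the face linearly independent. □

*Remark 2* For (1) with $N\ge3$, a proper face has at most $\min_nI_n$ vertices. Degenerate matrix examples do not survive the embedding $\mathbf Z\mapsto\mathbf Z\otimes e_1$, because the third unfolding adds a multiple of $\|\mathbf Z\|$ to the penalty.

### 4.2 Families that are not odd

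A single bipartite component destroys these properties, whatever other unfoldings are present.

**Theorem 2** *Suppose that $\mathscr A$ is not odd. There is $I_0$ such that the following holds for all positive weights, all integers $d\ge1$ and all formats with $\min_nI_n\ge dI_0$.*

1. *The unit ball of $g$ has a proper face that is not a polytope.*
2. *Some least squares instance has a unique solution $\hat{\mathcal X}$ and points $\mathcal X_\epsilon\to\hat{\mathcal X}$, as $\epsilon\downarrow0$, with*
$$\|\mathcal X_\epsilon-\hat{\mathcal X}\|\ge c\epsilon,\qquad h(\mathcal X_\epsilon)-h(\hat{\mathcal X})\le C\epsilon^{2^{d+1}}.$$

*Proof* See Appendix B. □

## 5 Rate of the inexact splitting technique

Let $Dx=(M_1x,\dots,M_Jx,b)$ be the map that duplicates the variables. Put $\bar g(\mathbf Z_1,\dots,\mathbf Z_J,b)=\sum_j\lambda_j\|\mathbf Z_j\|_*$. Put $\bar f(Dx)=f(x)$, and $\bar f=\infty$ off the range of $D$. For $\tau>0$, ISM is the Douglas-Rachford iteration
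$$\begin{aligned}y^{(k)}&=\operatorname{prox}_{\tau\bar f}(w^{(k)})+e^{(k)},\\ r^{(k)}&=\operatorname{prox}_{\tau\bar g}(2y^{(k)}-w^{(k)}),\\ w^{(k+1)}&=w^{(k)}+r^{(k)}-y^{(k)},\end{aligned} \tag{10}$$
with errors $\|e^{(k)}\|\le\epsilon_0(k+1)^{-\sigma}$ for some $\sigma>1$. Write $\Delta_k=\operatorname{dist}(y^{(k)},D\mathscr S)$.

**Theorem 3** *On a regular instance, $\sum_k\Delta_k^2\le C$ uniformly over $w^{(0)}$ in a bounded set. Hence $\min_{k<K}\Delta_k\le CK^{-1/2}$. The average of the first $K$ estimates obeys the same bound.*

*Proof* See Appendix C. □

**Theorem 4** *Fix $\tau,\eta>0$ and run (10) without errors. In each case below there are a format, a least squares instance and a bounded set that contains, for every large $K$, a starting point with the stated property.*

1. *For the penalty (1) with $N=3$ and $\lambda_n=1/3$: $\ \min_{k<K}\Delta_k\ge cK^{-1/2-\eta}$.*
2. *For any penalty (7) whose family is not odd: $\ \min_{k<K}\Delta_k\ge cK^{-\eta}$.*

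*Proof* See Appendix D. □

The best exponent valid in all formats is therefore exactly $1/2$ for third order tensors, and zero for matrices.

*Remark 3* The instance in part 1 is strongly convex. Its slow convergence comes from the duplication of variables, since ISM must also find a way to divide the subgradient among the copies.

## 6 Transductive learning with higher order data

Let $N\ge3$, let the last mode of $\mathcal X$ index the items, and let $\mathbf Y\in\mathbb R^{T\times I_N}$ hold the latent labels of $T$ tasks. Soft completion is problem (6) with $x=(\mathcal X,\mathbf Y,b)$ and
$$g(x)=\sum_{n<N}\lambda_n\|\mathcal X_{\langle n\rangle}\|_*+\lambda_N\big\|[\mathcal X_{\langle N\rangle},\mathbf Y^\top]\big\|_*. \tag{11}$$
The cost is the quadratic loss on the observed features plus $\lambda_0$ times the logistic loss on the $Q$ observed labels.

At $\mathcal X=0$ the penalty is a matrix nuclear norm, so its faces need not be polyhedral. The generative model of Signoretto et al. (2014, Eq. (55)) supplies a condition that restores regularity. We say that $x$ has *linear labels* if $\mathbf Y=\mathbf W\mathcal X_{\langle N\rangle}^\top$ for some matrix $\mathbf W$.

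**Theorem 5** *An instance with penalty (11) is regular if all its solutions have linear labels. For soft completion, this is the case for all data whenever $\lambda_0\sqrt Q\le\lambda_N$.*

*Proof* See Appendix E. □

Quadratic growth and Theorem 3 therefore apply to these instances.

## 7 Inductive learning with tensor data

Here the unknown is a model tensor $\mathcal W$ of order $N\ge3$, whose last mode indexes the tasks, together with a bias $b$. A vectorized input $\xi_i$ receives the scores $\mathcal W_{\langle N\rangle}\xi_i+b$. The cost sums the logistic loss over all inputs and tasks, and the penalty is (1).

**Corollary 1** *If both labels occur in every task, the inductive problem has a unique solution, and (9) holds.*

*Proof* By Theorem 1, only uniqueness remains. All solutions have the same scores, and hence the same $\mathcal G=-\nabla_{\mathcal W}f$. We can write $\mathcal G_{\langle N\rangle}=\sum_i\rho_i\xi_i^\top$, and optimality in $b$ gives $\sum_i\rho_i=0$.

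Every optimal $\mathcal W$ lies in the cone $\{g=\langle\mathcal G,\cdot\rangle\}$. This cone is zero or is generated by the vertices $\mathcal T_j$ of a face, with $\langle\mathcal G,\mathcal T_j\rangle=1$. For two solutions write $\mathcal W-\mathcal W'=\sum_ja_j\mathcal T_j$. Equality of scores gives $(\mathcal W-\mathcal W')_{\langle N\rangle}\xi_i=b'-b$ for all $i$.

The matrices $(\mathcal T_j)_{\langle N\rangle}$ have orthogonal column spaces, so each vector $a_j(\mathcal T_j)_{\langle N\rangle}\xi_i$ is independent of $i$. Consequently
$$a_j=a_j\langle\mathcal G,\mathcal T_j\rangle=\sum_i\rho_i^\top a_j(\mathcal T_j)_{\langle N\rangle}\xi_i=0.$$
Thus $\mathcal W=\mathcal W'$, and then $b=b'$. □

## 8 Concluding remarks

Summing the nuclear norms of three or more mode unfoldings removes the degeneracy of each summand. For general unfoldings, odd cycles in the disjointness graph are exactly what is needed.

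The results have limits. The exponents are independent of the instance, but the constants are not, and we have not estimated them. The rate for ISM concerns the best or the averaged estimate, not the last one. The linear rate in Remark 1 counts evaluations of $\operatorname{prox}_g$, which need an inner iteration. We do not know whether the condition of linear labels can be dropped for the particular losses and sampling operators of soft completion.

## Appendix A: Proof of Lemma 3

The hypothesis gives $R_{\mathscr S}(x)=\bigcap_jT_{\mathscr C_j}(x)$, so all feasible cones of $\mathscr S$ are closed. A compact convex set with this property is a polytope. This criterion goes back to Klee (1959), and we include a proof by induction on the dimension.

Let $\mathscr K=R_{\mathscr S}(x)$. For $y\in\mathscr K$ and small $\epsilon>0$, the cone
$$R_{\mathscr K}(y)=\mathscr K+\mathbb Ry=R_{\mathscr S}(x+\epsilon y)$$
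is closed. Intersect $\mathscr K$ with the orthogonal complement of its lineality space. The resulting cone is zero or has a compact base, which is an affine section of $\mathscr K$. That base has closed feasible cones and smaller dimension than $\mathscr S$, so it is a polytope.

Thus $\mathscr K$ is generated by finitely many feasible directions, and $\mathscr S$ agrees with $x+\mathscr K$ near $x$. Extreme points cannot accumulate at $x$. By compactness there are finitely many of them.

To prove (5), set
$$\phi(x)=\sum_j\operatorname{dist}(x,\mathscr C_j),\qquad\phi_z(d)=\sum_j\operatorname{dist}\big(d,T_{\mathscr C_j}(z)\big)\quad(z\in\mathscr S).$$
Since $\mathscr C_j\subseteq z+T_{\mathscr C_j}(z)$, we have $\phi_z(x-z)\le\phi(x)$. The function $\phi_z$ is continuous and positively homogeneous. It vanishes exactly on $R_{\mathscr S}(z)$ and is invariant under translation by the lineality space of that cone.

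Taking $z$ in the relative interior of $\mathscr S$ gives $\operatorname{dist}(x,\operatorname{aff}\mathscr S)\le C\phi(x)$. Next take $z$ in the relative interior of a facet, with outer unit normal $\nu$ parallel to $\operatorname{aff}\mathscr S$. Then $\phi_z(\nu)>0$ and
$$\langle\nu,x-z\rangle_+\,\phi_z(\nu)\le\phi(x)\qquad(x\in\operatorname{aff}\mathscr S).$$
By Hoffman (1952), the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. This proves (5) on $\operatorname{aff}\mathscr S$. For general $x$, project onto $\operatorname{aff}\mathscr S$ and use that $\phi$ is Lipschitz. □

## Appendix B: Proof of Theorem 2

We first find a circular cone on which $g$ is locally linear. The construction uses the binary formalism of quantum codes (Calderbank and Shor 1996) and was suggested by quantum secret sharing (Cleve et al. 1999). Note that $g$ is unchanged by zero padding and is additive over block diagonal sums $\oplus$.

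**Lemma 5** *If $\mathscr A$ is not odd, there are tensors $\mathcal T_0,\mathcal T_1,\mathcal T_2$, depending only on $\mathscr A$, and constants $c_0>0$ and $c_1,c_2\ge0$ such that*
$$g(t\mathcal T_0+u\mathcal T_1+v\mathcal T_2)=c_0\max\{|t|,\sqrt{u^2+v^2}\}+c_1\max\{|t|,\sqrt2|u|\}+c_2\max\{|t|,\sqrt2|v|\}.$$

*Proof* Let $\mathscr B$ be a bipartite component, with color classes $\mathscr B_0,\mathscr B_1$. For vertices $\alpha,\beta$ of the whole graph put
$$\chi(\alpha,\beta)=1_{\mathscr B_0}(\alpha)+1_{\mathscr B_1}(\beta)\pmod2 .$$
Disjoint vertices either both lie outside $\mathscr B$ or have opposite colors, so $\chi$ vanishes on disjoint pairs. Also $\chi(\alpha,\alpha)=1$ exactly when $\alpha\in\mathscr B$.

Create one bit for each ordered pair $(\alpha,\beta)$ with $\chi(\alpha,\beta)=1$, and assign it to a mode in $\alpha\cap\beta$. Index each mode by the values of its bits. A tensor is then a real function on $\mathbb F_2^m$, where $m$ is the total number of bits.

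Let $p_\alpha\in\mathbb F_2^m$ indicate the bits $(\alpha,\cdot)$, and let $q_\beta$ indicate the bits $(\cdot,\beta)$. Then $p_\alpha\cdot q_\beta=\chi(\alpha,\beta)$. Define
$$(E_\alpha\mathcal X)(i)=\mathcal X(i+p_\alpha),\qquad(F_\alpha\mathcal X)(i)=(-1)^{q_\alpha\cdot i}\mathcal X(i).$$
These are symmetric involutions acting only on modes in $\alpha$. They anticommute if $\alpha\in\mathscr B$ and commute otherwise.

Let $\mathcal T$ be the $0/1$ indicator of the span of all vectors $p_\alpha+p_{\alpha'}$. Then $\mathcal T'=E_\alpha\mathcal T$ does not depend on $\alpha$. The form of $\chi$ gives $(p_\alpha+p_{\alpha'})\cdot(q_\beta+q_{\beta'})=0$, so $\mathcal T''=F_\alpha\mathcal T$ does not depend on $\alpha$ either.

Fix $\alpha\in\mathscr A$. Let $\mathbf M=\mathcal T_{\langle\alpha\rangle}$ and $\mathbf R=(\mathbf M\mathbf M^\top)^{1/2}$, and let $\mathbf E,\mathbf F$ represent $E_\alpha,F_\alpha$ on the row index. The identity $E_\alpha\mathcal T=E_{\alpha^c}\mathcal T$ says that $\mathbf E\mathbf M=\mathbf M\mathbf E'$ with $\mathbf E'$ orthogonal. Hence $\mathbf E$ commutes with $\mathbf R$, and so does $\mathbf F$ for the same reason. With $\boldsymbol\Gamma=x\mathbf E+y\mathbf F$, the $\alpha$-unfolding of
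$$(t\mathcal T+x\mathcal T'+y\mathcal T'')\oplus(t\mathcal T-x\mathcal T'-y\mathcal T'')$$
therefore has nuclear norm
$$\operatorname{tr}\big[(|t\mathbf I+\boldsymbol\Gamma|+|t\mathbf I-\boldsymbol\Gamma|)\mathbf R\big]=2\operatorname{tr}\big[\max\{|t|,|\boldsymbol\Gamma|\}\,\mathbf R\big],$$
where the functions are applied to eigenvalues.

If $\alpha\in\mathscr B$, then $|\boldsymbol\Gamma|=\sqrt{x^2+y^2}\,\mathbf I$. Otherwise $|\boldsymbol\Gamma|$ equals $|x+y|$ and $|x-y|$ on the $+1$ and $-1$ eigenspaces of $\mathbf E\mathbf F$. Substitute $x=(u+v)/\sqrt2$ and $y=(u-v)/\sqrt2$, and take the weighted sum over $\alpha$. We have $c_0>0$ because $\mathscr B$ is closed under complements and so meets $\mathscr A$. □

We now chain $d$ copies, following the idea behind the ill-conditioned systems of Sturm (2000). The tensors in Lemma 5 are linearly independent, since the right hand side vanishes only at zero. Block diagonal sums of $d$ of their linear combinations form a subspace $\mathscr E$ with coordinates $(t_i,u_i,v_i)$, $i\in\mathbb N_d$.

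Put $s_i=t_i-u_i$ and $\ell_i=(c_0+c_2)t_i+\sqrt2c_1u_i$. Let $\hat{\mathcal X}$ have $(t_i,u_i,v_i)=(1,1,0)$ for every $i$. On $\mathscr E$,
$$g\ge\sum_i\ell_i+c_0\sum_i\Big(\sqrt{u_i^2+v_i^2}-t_i\Big)_+, \tag{12}$$
with equality near $\hat{\mathcal X}$. By the Hahn-Banach theorem, $\sum_i\ell_i$ extends to a functional $\langle\mathcal G,\cdot\rangle\le g$ on all tensors. Near $\hat{\mathcal X}$, the cone $\{g=\langle\mathcal G,\cdot\rangle\}$ meets $\mathscr E$ in a product of circular cones, and $\hat{\mathcal X}$ lies on their curved boundaries. This proves part 1.

Let $\mathscr N\subset\mathscr E$ be the subspace defined by
$$\ell_i=0\ \ (i\le d),\qquad s_1=0,\qquad s_{i+1}=v_i\ \ (i<d). \tag{13}$$
Let $\Phi$ be the orthogonal projector onto $\mathscr N^\perp$, and take $f(\mathcal X)=\frac12\|\Phi(\mathcal X-\hat{\mathcal X})-\mathcal G\|^2$. Since $\mathcal G\perp\mathscr N$,
$$h(\mathcal X)-h(\hat{\mathcal X})=\tfrac12\|\Phi(\mathcal X-\hat{\mathcal X})\|^2+g(\mathcal X)-\langle\mathcal G,\mathcal X\rangle .$$
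A minimizer thus lies in $\hat{\mathcal X}+\mathscr N$ and, by (12), has $t_i\ge(u_i^2+v_i^2)^{1/2}$. Then $s_1=0$ forces $v_1=0$, hence $s_2=0$, and so on. The values of the $\ell_i$ now identify the minimizer as $\hat{\mathcal X}$.

For small $v_i$, the implicit function theorem gives $(t_i,u_i)$ near $(1,1)$ with $t_i^2=u_i^2+v_i^2$ and $\ell_i=\ell_i(\hat{\mathcal X})$. At that point $0\le s_i=v_i^2/(t_i+u_i)\le v_i^2$. Define $\mathcal X_\epsilon$ from such points by $v_d=\epsilon$ and $v_i=s_{i+1}$. Then $\mathcal X_\epsilon-\hat{\mathcal X}$ satisfies all of (13) except $s_1=0$, and $0\le s_1\le\epsilon^{2^d}$. Hence
$$g(\mathcal X_\epsilon)=\langle\mathcal G,\mathcal X_\epsilon\rangle,\qquad\|\Phi(\mathcal X_\epsilon-\hat{\mathcal X})\|\le C\epsilon^{2^d}, \tag{14}$$
which proves part 2. □

## Appendix C: Proof of Theorem 3

Put $\bar v=(\lambda_1\mathbf G_1,\dots,\lambda_J\mathbf G_J,0)$, $\hat y=D\hat x$ and $\hat w=\hat y-\tau\bar v$. Consider an exact step from $w$, producing $y=Dx$, $r$ and $w^+$. We have $(w-y)/\tau\in\partial\bar f(y)$ and $(2y-w-r)/\tau\in\partial\bar g(r)$. Adding the two subgradient inequalities, tested at $\hat y$, gives
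$$\tau\big(\gamma_0(x)+\bar g(r)-\langle\bar v,r\rangle\big)\le\langle w-\hat w,y-r\rangle-\|y-r\|^2 .$$
This is the standard Douglas-Rachford estimate (compare Davis and Yin 2016). It rearranges to
$$\|y-r\|^2+2\tau\big(\gamma_0(x)+\bar g(r)-\langle\bar v,r\rangle\big)\le\|w-\hat w\|^2-\|w^+-\hat w\|^2. \tag{15}$$

Suppose that $w$ ranges over a bounded set, so that $y$ and $r$ do too. By Lemma 1, $\bar g(r)-\langle\bar v,r\rangle\ge c\sum_j\operatorname{dist}(r_j,\mathscr F_{\mathbf G_j})^2$. Also $\gamma_0(x)\ge c\operatorname{dist}(x,\mathscr C_0)^2$, and for $j\ge1$,
$$\operatorname{dist}(x,\mathscr C_j)\le\operatorname{dist}(r_j,\mathscr F_{\mathbf G_j})+\|y-r\|.$$
By (5), the left side of (15) is therefore at least $c\operatorname{dist}(y,D\mathscr S)^2$.

Proximity operators are nonexpansive, so the error $e^{(k)}$ changes $w^{(k+1)}$ by at most $3\|e^{(k)}\|$. By (15) and the summability of the errors, the iterates stay bounded. It follows that
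$$c\,\Delta_k^2\le\|w^{(k)}-\hat w\|^2-\|w^{(k+1)}-\hat w\|^2+C\|e^{(k)}\|.$$
Sum over $k$. The claim about averages follows from the convexity of the squared distance. □

## Appendix D: Proof of Theorem 4

*Part 1.* We may assume $\tau=3$. Indeed, for other $\tau$, replacing $f$ by $(\tau/3)f(3\,\cdot/\tau)$ scales the iterates by $\tau/3$.

Take $f(\mathcal X)=\frac12\|\mathcal X-\mathcal Z\|^2$ and regard $w$ as a triple of tensors. Let $\Pi$ project onto the triples with zero mean. Let $\mathscr K$ be the product of the spectral norm unit balls of the three unfoldings. Write $y^{(k)}=Dx^{(k)}$ and $s^{(k)}=2y^{(k)}-w^{(k)}$, and let $\bar r^{(k)}$ be the mean of the triple $r^{(k)}$.

Since $x^{(k)}=(\mathcal Z+\operatorname{mean}w^{(k)})/2$, each $s^{(k)}$ lies in the affine space $\mathscr L$ of triples with mean $\mathcal Z$. Iteration (10) becomes
$$r^{(k)}=s^{(k)}-\operatorname{proj}_{\mathscr K}s^{(k)},\qquad s^{(k+1)}=s^{(k)}-\Pi r^{(k)},\qquad x^{(k+1)}=\tfrac12\big(x^{(k)}+\bar r^{(k)}\big). \tag{16}$$
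Thus $s^{(k)}$ follows gradient descent with unit step for $\frac12\operatorname{dist}(\cdot,\mathscr K)^2$ on $\mathscr L$. The descent inequality and the nonexpansiveness of the step give
$$\sum_k\|\Pi r^{(k)}\|^2\le\|r^{(0)}\|^2,\qquad\|\Pi r^{(k)}\|\le\|r^{(0)}\|/\sqrt{k+1}. \tag{17}$$

Fix $d\ge2$ and $m=2^{d-1}$. Consider tensors supported on the positions $(\lfloor j/2\rfloor+1,\lceil j/2\rceil,j)$, $j\in\mathbb N_d$. In each unfolding the rows have disjoint supports. Projection onto $\mathscr K$ therefore rescales rows, and (16) preserves the support.

Positions $j$ and $j+1$ share a row in exactly one of the first two unfoldings. We can thus name the three copies of entry $j$ as $a_j,b_j,c_j$ so that $\mathscr K$ is described by
$$|a_1|\le1,\qquad b_j^2+a_{j+1}^2\le1\ \ (j<d),\qquad|b_d|\le1,\qquad|c_j|\le1.$$
Choose $\mathcal Z$ so that $\mathscr L$ is given by $a_1+b_1+c_1=3$ and $a_j+b_j+c_j=2$ for $j\ge2$. Setting all $b_j=c_j=1$ gives a point of $\mathscr L\cap\mathscr K$. Hence $\mathcal Z\in\partial g(0)$ and $\mathscr S=\{0\}$.

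Let $s\in\mathscr L$ have distance $\rho\le1$ from $\mathscr K$, and mark the coordinates of its projection by primes. Then $1-b_1'\le3\rho$, and $1-b_j'\le|a_j'|+3\rho$ for $j\ge2$. Moreover $(a_{j+1}')^2\le2(1-b_j')$. By induction,
$$|a_d|\le C\rho^{1/m}. \tag{18}$$

Given $\epsilon\in(0,1)$, define $s^{(0)}\in\mathscr L$ as follows. Set $a_1=b_1=1$, all $c_j=1$, $a_d=\epsilon$ and $b_d=1-\epsilon$. For $j=d-1,\dots,2$ set $b_j=(1-a_{j+1}^2)^{1/2}$ and $a_j=1-b_j\le a_{j+1}^2$. Only the constraint on $(b_1,a_2)$ is violated, so $\|r^{(0)}\|\le a_2^2\le\epsilon^m$. The starting point $w^{(0)}=-s^{(0)}$ produces this $s^{(0)}$, with $x^{(0)}=0$.

By (17), $\|s^{(k)}-s^{(0)}\|\le\sqrt k\,\epsilon^m\le\epsilon/2$ for $k\le K_\epsilon:=\epsilon^{2-2m}/4$. For these $k$, (18) gives $\|r^{(k)}\|\ge c\epsilon^m$. Next, $\|r^{(k)}\|^2=3\|\bar r^{(k)}\|^2+\|\Pi r^{(k)}\|^2$. Since $s\mapsto s-\operatorname{proj}_{\mathscr K}s$ is nonexpansive, (16) and (17) also give
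$$\|x^{(k+1)}-\bar r^{(k+1)}\|\le\tfrac12\|x^{(k)}-\bar r^{(k)}\|+\epsilon^m/\sqrt{k+1}.$$
So $\epsilon^{-m}\|\Pi r^{(k)}\|$ and $\epsilon^{-m}\|x^{(k)}-\bar r^{(k)}\|$ both tend to zero uniformly in $\epsilon$. Hence there is $k_0$, independent of $\epsilon$, with $\|x^{(k)}\|\ge c\epsilon^m$ for $k_0\le k\le K_\epsilon$.

Choose $\epsilon$ with $K_\epsilon=K+k_0$, and use $w^{(k_0)}$ as the starting point. These points form a bounded set, and $\min_{k<K}\Delta_k\ge cK^{-m/(2m-2)}$. Taking $d$ large proves part 1.

*Part 2.* Use the instance of Appendix B, with $\bar v$ as in Appendix C. By (14), $\bar v\in\partial\bar g(D\mathcal X_\epsilon)$. Start at $w^{(0)}=D\mathcal X_\epsilon-\tau\bar v$. Then $y^{(0)}=D\mathcal X$, where $\mathcal X$ minimizes
$$\tfrac12\|\Phi(\mathcal X-\hat{\mathcal X})\|^2+\tfrac1{2\tau}\|D(\mathcal X-\mathcal X_\epsilon)\|^2 .$$
Comparing with the value at $\mathcal X_\epsilon$ gives $\|y^{(0)}-D\mathcal X_\epsilon\|\le C\epsilon^{2^d}$. Since $\operatorname{prox}_{\tau\bar g}(D\mathcal X_\epsilon+\tau\bar v)=D\mathcal X_\epsilon$, we also obtain $\|w^{(1)}-w^{(0)}\|\le C\epsilon^{2^d}$.

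The exact Douglas-Rachford map is nonexpansive, so $\Delta_k\ge c\epsilon-C(k+1)\epsilon^{2^d}$. Take $\epsilon$ to be a small multiple of $K^{-1/(2^d-1)}$, with $d$ large. □

## Appendix E: Proof of Theorem 5

We verify the hypothesis of Lemma 3 at a solution with $\mathbf Y=\mathbf W\mathcal X_{\langle N\rangle}^\top$. Let a direction tangent to all the sets (8) have tensor part $\mathcal H$ and label part $\mathbf K$. Form the projectors from $\mathcal X$, and write $P_n=P_{\{n\}}$.

For distinct $m,n<N$, Lemmas 2 and 4 give
$$P_n\mathcal H=P_{\{m\}^c}\mathcal H. \tag{19}$$
Since $N\ge3$, such an $m$ exists for every $n<N$. By (2), it follows that $(I-P_N)P_n\mathcal H=0$.

Apply Lemma 2 to $\mathbf Z=[\mathcal X_{\langle N\rangle},\mathbf Y^\top]$ and $\mathbf Z'=[\mathcal H_{\langle N\rangle},\mathbf K^\top]$. Let $\mathscr R$ be the row space of $\mathcal X_{\langle N\rangle}$. Let $\mathscr R_n\supseteq\mathscr R$ be the space of vectorized feature tensors whose $n$-mode vectors lie in the column space of $\mathcal X_{\langle n\rangle}$. For a feature vector $\xi$, write $\xi^\circ=(\xi,0)$ for its padding by zero labels.

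Because the labels are linear, $\mathbf Z$ and $\mathcal X_{\langle N\rangle}$ have the same column space. The identity $(I-P_N)P_n\mathcal H=0$ therefore reads
$$\mathbf B^\top\mathbf V_0^\top\xi^\circ+\mathbf C\mathbf V_1^\top\xi^\circ=0\qquad(\xi\in\mathscr R_n). \tag{20}$$
The row space of $\mathbf Z$ is $\{(\xi,\mathbf W\xi):\xi\in\mathscr R\}$. Hence the map $\xi\mapsto\mathbf V_0^\top\xi^\circ$ vanishes on $\mathscr R^\perp$ and is a bijection from $\mathscr R$ onto $\mathbb R^{\operatorname{rank}\mathbf Z}$. Taking $\xi\in\mathscr R$ in (20) gives $\mathbf B^\top=\mathbf C\mathbf J$ for some $\mathbf J$. By Lemma 2, the direction is feasible for $\mathscr C_N$.

Now take $\xi\in\mathscr R_n\cap\mathscr R_m^\perp$. Then $\mathbf V_0^\top\xi^\circ=0$, and (20) gives $\mathbf C\mathbf V_1^\top\xi^\circ=0$. As $\mathbf B=\mathbf J^\top\mathbf C$, we obtain $\mathbf Z'\xi^\circ=0$, that is, $\mathcal H_{\langle N\rangle}\xi=0$. Hence $P_n(I-P_m)\mathcal H=0$.

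The projectors $P_m$ and $P_n$ commute, so exchanging $m$ and $n$ yields $P_m\mathcal H=P_n\mathcal H$. With (19), this gives $P_m\mathcal H=P_{\{m\}^c}\mathcal H$. The direction is thus feasible for $\mathscr C_1,\dots,\mathscr C_{N-1}$, and also for the affine set $\mathscr C_0$. The instance is regular.

Finally, suppose that $\lambda_0\sqrt Q\le\lambda_N$. The label block of $\lambda_N\mathbf G_N$ is $-(\nabla_{\mathbf Y}f)^\top$. It has $Q$ non-zero entries, each of modulus less than $\lambda_0$. The label block of $\mathbf G_N$ therefore has norm less than one.

If a solution did not have linear labels, some vector $u$ would satisfy $\mathcal X_{\langle N\rangle}^\top u=0$ and $\mathbf Yu\ne0$. The row space of $\mathbf Z$ would then contain $(0,\mathbf Yu)$. But $\mathbf Z\in\mathscr F_{\mathbf G_N}$, so $\mathbf G_N$ preserves norms on that row space. This is a contradiction. □
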